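\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\maxn}{\operatorname{max}}
\newcommand{\relu}{\sigma}
\newcommand{\A}{\mathcal A}
\newcommand{\G}{\mathcal G}
\newcommand{\step}[2]{\par\medskip\noindent\textbf{Step #1 (#2).}\enspace\ignorespaces}

\title{TWO HIDDEN LAYERS FROM ONE INTEGRAL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The depth that ReLU networks need for continuous piecewise linear (CPWL)
functions is governed by the maximum of $N$ numbers. \citet{Zimmermann} showed
that this maximum has an exact network with two hidden layers of widths $O(N^2)$
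and $2^{O(N\log N)}$. We give a short proof of that theorem, including its exact
widths, by one-variable calculus. Integration by parts shows that a certain
integral is a polynomial in pairwise maxima, and the coefficients of this
polynomial are the output weights of the network. The proof uses no polytopes
and has no error terms to correct. It also makes the second layer smaller by an
exponential factor.
\end{abstract}

\section{Introduction}

How many hidden layers does a ReLU network need to compute a given CPWL function
exactly, and how wide must they be? The question of depth comes down to the
functions
\begin{align}
 \maxn_N(x):=\max\{x_0,\ldots,x_{N-1}\}.
\end{align}
Indeed, \citet{WangSun} proved that each CPWL function on $\R^d$ is a finite sum
of terms $\pm\maxn_{d+1}\circ A$ with $A:\R^d\to\R^{d+1}$ affine, and such terms
can be evaluated side by side.

A binary tree of comparisons computes $\maxn_N$ with $\lceil\log_2N\rceil$
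hidden layers, which \citet{HertrichEtAl} conjectured to be optimal.
\citet{BakaevEtAl} refuted this at $N=5$, and a computer search by
\citet{RuessEtAl} found networks with two hidden layers for all $N\leq12$. The
general answer is now known.

\begin{theorem}[\citealp{BrunckEtAl}]\label{thm:cpwl}
For each $d\geq1$, ReLU networks with two hidden layers compute all CPWL
functions on $\R^d$.
\end{theorem}

The existing arguments regard $\maxn_N$ as the support function of a simplex.
\citet{BrunckEtAl} give two proofs, one by homological algebra and one by a
signed count of walks combined with a subdivision of the simplex. Both express
the simplex through pyramids over parallelepipeds, up to lower-dimensional
polytopes that are then handled by induction. They describe the concurrent proof
of \citet{TallavarjulaRastegar}, which we know only at second hand, as using a
construction similar to their second one. The \emph{Caterpillar Net} of
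\citet{Zimmermann} controls both widths. Its proof also starts from an identity
modulo lower-dimensional polytopes, and it needs a further nested induction to
remove the error without enlarging the first layer.

This paper has two goals:
\begin{enumerate}
\item Prove Zimmermann's theorem from a single identity that is exact from the
start and can be checked at one input at a time.
\item Obtain the second width by counting monomials.
\end{enumerate}

Let $\relu(y):=\max(0,y)$, acting entrywise on vectors. By a network of widths
$(h_1,h_2)$ we mean a function on $\R^N$ of the form
\begin{align}
 x\longmapsto w_3^\top\relu\bigl(W_2\,\relu(W_1x+b_1)+b_2\bigr)+b_3,
 \qquad W_1\in\R^{h_1\times N},\quad W_2\in\R^{h_2\times h_1}.
\end{align}
In particular, skip connections are not allowed. The first part of the next
theorem is the main theorem of \citet{Zimmermann}. The second part is what our
construction adds.

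\begin{theorem}[Widths]\label{thm:main}
Let $N\geq3$ and
\begin{align}\label{eq:count}
 C_N:=\sum_{m=2}^{N-1}\binom Nm\frac{m!}{2}(N-m)\,m^{N-m-1}.
\end{align}
Then $\maxn_N$ is computed on all of $\R^N$ by a network of widths
\begin{align}\label{eq:width}
 h_1=\binom N2+N+1=O(N^2),\qquad
 h_2=3^{N-2}C_N-N(N-1)+2=2^{O(N\log N)}.
\end{align}
For $N\geq4$, the second width can be lowered to $B_N+2$, where
\begin{align}\label{eq:new-width}
 B_N:=\binom{\binom{N+1}2+N-2}{N-1}=O\bigl((8/9)^N h_2\bigr).
\end{align}
\end{theorem}

\noindent\textit{Remark (sources of the ideas).}
The proof of Theorem~\ref{thm:main} relies on no cited result, but it borrows
several ideas. Indexing second-layer units by multigraphs of pairwise
comparisons follows \citet{RuessEtAl}. The first layer is Zimmermann's, and we
arrived at our integral by studying his signed caterpillar sum. Replacing a
piecewise linear function $g$ by $t^g$, so that sums become products, is
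familiar from the polytope algebra \citep{McMullen,Brion}. Separating the
exponents on the two sides of a threshold is in the spirit of the Wiener--Hopf
method for maxima of random walks \citep{Spitzer}.

\section{The Integral Net}

Fix $N\geq2$, and put $n:=N-1$ and $[n]:=\{1,\ldots,n\}$. We read the network
off a function of auxiliary variables $u=(u_0,\ldots,u_n)\in[0,\infty)^N$.

\begin{definition}[Polynomials in pairwise maxima]
Let $\G_d$ be the set of multisets of $d$ pairs $(i,j)$ with
$0\leq i\leq j\leq n$. For $G\in\G_d$, put
\begin{align}
 M_G(u):=\prod_{(i,j)\in G}\max(u_i,u_j),
\end{align}
and let $\A_d$ be the rational span of the functions $M_G$ with $G\in\G_d$.
A \emph{knot} is one of the functions $0,u_0,\ldots,u_n$.
\end{definition}

Clearly $\A_d\A_e\subseteq\A_{d+e}$. Since $i=j$ is allowed, every knot lies in
$\A_1$, and so does $\relu(b-a)=\max(a,b)-a$ for any two knots $a,b$.

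\begin{lemma}[Integration between knots]\label{lem:integration}
For $k\geq0$ and knots $a,b,z_1,\ldots,z_k$, not necessarily distinct,
\begin{align}
 \int_a^b\prod_{j=1}^k\relu(v-z_j)\,dv\in\A_{k+1}.
\end{align}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:integration}]
We use induction on $k$. For $k=0$ the integral is $b-a$. Let $k\geq1$. Since
$\int_a^b=\int_0^b-\int_0^a$, we may assume $a=0$. Write $P(v)$ for the
integrand and $P_j(v)$ for the same product without its $j$th factor. Away from
the knots, $P'=\sum_j\mathbf 1_{v>z_j}P_j$. Using $b-v=(b-z_j)-(v-z_j)$ and
$(v-z_j)\mathbf 1_{v>z_j}P_j=P$, we get
\begin{align}
 \frac{d}{dv}\bigl[(b-v)P\bigr]
 =\sum_{j=1}^k(b-z_j)\,\mathbf 1_{v>z_j}P_j-(k+1)P.
\end{align}
The function $(b-v)P$ is continuous and piecewise polynomial, and it vanishes at
$v=0$ and at $v=b$. Integrating over $[0,b]$ therefore gives
\begin{align}\label{eq:recursion}
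 (k+1)\int_0^bP\,dv=\sum_{j=1}^k\relu(b-z_j)\int_{z_j}^bP_j\,dv,
\end{align}
where $\relu$ appears because the $j$th indicator is zero on $[0,b]$ if
$z_j\geq b$. By induction, each summand lies in $\A_1\A_k\subseteq\A_{k+1}$.
\end{proof}

\begin{definition}[The integral]
For $u\in[0,\infty)^N$, put
\begin{align}
 I(u)&:=\int_0^{u_0}\Biggl(\prod_{j=1}^n\max(u_j,v)
        -\prod_{j=1}^n\bigl(\max(u_j,v)-v\bigr)\Biggr)\frac{dv}{v}
        \label{eq:integral}\\
 &\phantom{:}=\int_0^{u_0}\sum_{\varnothing\ne J\subseteq[n]}(-v)^{|J|-1}
        \prod_{j\in[n]\setminus J}\max(u_j,v)\,dv.\label{eq:expanded}
\end{align}
The second line comes from multiplying out the second product.
\end{definition}

\paragraph{The coefficient rule.}
In~\eqref{eq:expanded}, substitute $v=\relu(v-0)$ and
$\max(u_j,v)=u_j+\relu(v-u_j)$, and expand. Up to sign, each term of the
integrand consists of some number $k$ of factors $\relu(v-z)$, with $z$ a knot,
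and $n-1-k$ factors $u_j$. Lemma~\ref{lem:integration} gives $I\in\A_n$. Hence
there are rational numbers $c_G$, independent of $u$ and computable
by~\eqref{eq:recursion}, such that
\begin{align}\label{eq:coefficients}
 I(u)=\sum_{G\in\G_n}c_G\,M_G(u)\qquad\text{for all }u\in[0,\infty)^N.
\end{align}
Fix any such numbers. For example, $I=u_0$ when $N=2$, and when $N=3$,
\begin{align}
 I=u_0u_1+u_0u_2-\tfrac12u_0^2
   +\tfrac12\sum_{j=1}^2\bigl(\max(u_0,u_j)-u_j\bigr)(u_0-u_j).
\end{align}

\begin{definition}[Integral Net]
For $x\in\R^N$ and $G\in\G_n$, put
\begin{align}
 s(x):=x_1+\cdots+x_n,\qquad m_G(x):=\sum_{(i,j)\in G}\min(x_i,x_j).
\end{align}
Note that $s$ omits $x_0$. The \emph{Integral Net} is the function
$s/n+\sum_{G\in\G_n}c_G\,\relu(m_G-s)$.
\end{definition}

\section{Why the net computes the maximum}

We substitute $u_j=t^{x_j}$, which turns $I$ into a finite combination of powers
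of $t$, and compute this combination in two ways. The
expansion~\eqref{eq:coefficients} leads to the net. Direct integration leads to
the maximum.

\begin{theorem}[Exact identity]\label{thm:identity}
For every $N\geq2$ and every $x\in\R^N$,
\begin{align}\label{eq:identity}
 \maxn_N(x)=\frac{s(x)}{n}+\sum_{G\in\G_n}c_G\,\relu\bigl(m_G(x)-s(x)\bigr).
\end{align}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:identity}]
Fix $x$, and write $s:=s(x)$ and $\mu:=\maxn_N(x)$. The functions
$t\mapsto t^\lambda$ on $(0,1)$, for $\lambda\in\R$, are linearly independent,
because the smallest exponent in a combination dominates as $t\to0$. So there is
a linear functional $\Lambda$ on their span with
\begin{align}
 \Lambda(t^\lambda)=\relu(\lambda-s)\qquad(\lambda\in\R).
\end{align}
Put $u_j:=t^{x_j}$ for $0\leq j\leq n$. As $t<1$, we have
$\max(u_i,u_j)=t^{\min(x_i,x_j)}$, and thus $M_G(u)=t^{m_G(x)}$.
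By~\eqref{eq:coefficients},
\begin{align}\label{eq:net-side}
 \Lambda\bigl(I(u)\bigr)=\sum_{G\in\G_n}c_G\,\relu\bigl(m_G(x)-s\bigr).
\end{align}
It remains to show that $\Lambda(I(u))=\mu-s/n$. The smallest of
$u_0,\ldots,u_n$ is $t^\mu$. Split $I(u)=I_1+I_2$ into the integrals over
$[0,t^\mu]$ and $[t^\mu,u_0]$.

\step{\ref*{thm:identity}.1}{All exponents in $I_1$ are at least $s$}
For $v\leq t^\mu$ we have $\max(u_j,v)=u_j$. Integrating~\eqref{eq:expanded}
term by term gives
\begin{align}
 I_1=\sum_{\varnothing\ne J\subseteq[n]}\frac{(-1)^{|J|-1}}{|J|}\,
       t^{\,s+\sum_{j\in J}(\mu-x_j)}.
\end{align}
Every $\mu-x_j$ is nonnegative. The mean of these numbers over $j\in J$,
averaged over all sets $J$ of a given size, is $\mu-s/n$. Therefore
\begin{align}\label{eq:lower-part}
 \Lambda(I_1)
 =\sum_{\varnothing\ne J\subseteq[n]}\frac{(-1)^{|J|-1}}{|J|}\sum_{j\in J}(\mu-x_j)
 =\sum_{k=1}^n(-1)^{k-1}\binom nk\Bigl(\mu-\frac sn\Bigr)
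 =\mu-\frac sn.
\end{align}

\step{\ref*{thm:identity}.2}{All exponents in $I_2$ are at most $s$}
If $x_0=\mu$, then $I_2=0$. Otherwise $t^\mu=u_j$ for some $j\in[n]$, so the
second product in~\eqref{eq:integral} vanishes for $v\geq t^\mu$. Call the first
product $Q(v)$, and let $\mu=y_0>y_1>\cdots>y_r=x_0$ be the distinct coordinate
values of $x$ that are at least $x_0$. On $[t^{y_{i-1}},t^{y_i}]$, the function
$Q(v)$ is $v^{k_i}$ times a factor free of $v$, where
$k_i:=|\{j\in[n]:x_j\geq y_{i-1}\}|$ is positive and does not depend on $t$.
Thus $Q/k_i$ is an antiderivative of $Q/v$ on this interval, and
\begin{align}
 I_2=\sum_{i=1}^r\frac{Q(t^{y_i})-Q(t^{y_{i-1}})}{k_i},
 \qquad\text{where}\quad Q(t^y)=t^{\,\sum_{j=1}^n\min(x_j,y)}.
\end{align}
Since $\sum_{j=1}^n\min(x_j,y)\leq s$, we get $\Lambda(I_2)=0$. Together
with~\eqref{eq:net-side} and~\eqref{eq:lower-part}, this
proves~\eqref{eq:identity}.
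\end{proof}

\section{Network size}

Identity~\eqref{eq:identity} has one outer ReLU for each monomial of degree $n$
in $\binom{N+1}2$ variables. We write it as a network and then check that the
number of monomials is within the bound~\eqref{eq:width}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $N\geq3$.

\step{\ref*{thm:main}.1}{Assemble the layers}
The first layer consists of the $2+(N-1)+\binom N2=h_1$ units
\begin{align}
 \relu(x_0),\quad\relu(-x_0),\quad\relu(x_i-x_0)\ \ (i\in[n]),\quad
 \relu(x_i-x_j)\ \ (0\leq i<j\leq n).
\end{align}
Their linear span contains $s$ and every $m_G$, because
\begin{align}
\begin{aligned}
 x_0&=\relu(x_0)-\relu(-x_0),\\
 x_i&=x_0+\relu(x_i-x_0)-\relu(x_0-x_i),\\
 \min(x_i,x_j)&=x_i-\relu(x_i-x_j).
\end{aligned}
\end{align}
The second layer consists of the units $\relu(m_G-s)$, with output weights
$c_G$, and the two units $\relu(\pm s)$, with output weights $\pm1/n$. By
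Theorem~\ref{thm:identity} this network computes $\maxn_N$, and its second width
is $|\G_n|+2=B_N+2$.

For $N=3$, where $h_2=5$, we keep the first layer and use instead the three
second-layer units in
\begin{align}
 \maxn_3(x)=\relu(x_0)-\relu(-x_0)+\relu\bigl(x_2+\relu(x_1-x_2)-x_0\bigr).
\end{align}

\step{\ref*{thm:main}.2}{Compare the widths}
Let $N\geq4$. The number $(N-1)!\,B_N$ is a product of $N-1$ consecutive
positive integers with mean less than $N(N+2)/2$. By the inequality of
arithmetic and geometric means,
\begin{align}
 \frac{B_N}{N!}\leq\beta_N:=\frac{\bigl(N(N+2)/2\bigr)^{N-1}}{(N-1)!\,N!}.
\end{align}
Here $\beta_4=12$ and
\begin{align}
 \frac{\beta_{N+1}}{\beta_N}
 =\frac12\Bigl(1+\frac1N\Bigr)^{N}\Bigl(1+\frac1{N+1}\Bigr)
   \Bigl(1+\frac1{N+2}\Bigr)^{N}<\frac{e^2}2<4.
\end{align}
As $N(N-1)\leq N!$, it follows that
\begin{align}\label{eq:upper}
 B_N+N(N-1)\leq13\cdot4^{N-4}\,N!.
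\end{align}
On the other hand, substituting $k=N-1-m$ in~\eqref{eq:count} gives
\begin{align}\label{eq:fibonacci}
 C_N=\frac{N!}2\sum_{k=0}^{N-3}\frac{(N-1-k)^k}{k!}
 \geq\frac{N!}2\sum_{k=0}^{N-3}\binom{N-1-k}{k}=\frac{N!}2\,F_N,
\end{align}
where $F_N$ is the $N$th Fibonacci number. Since $F_4=3$ and
$F_{N+1}\geq\frac32F_N$, we obtain
\begin{align}\label{eq:lower}
 3^{N-2}C_N\geq\frac{27}2\Bigl(\frac92\Bigr)^{N-4}N!.
\end{align}
Comparing~\eqref{eq:upper} with~\eqref{eq:lower} shows that $B_N+2\leq h_2$ and
that $B_N=O((8/9)^Nh_2)$.

For every $N\geq3$, adding units with output weight zero now brings the second
width to exactly $h_2$. Finally, the first sum in~\eqref{eq:fibonacci} is at
most $e^N$, so $h_2\leq(3e)^NN!=2^{O(N\log N)}$.
\end{proof}

\section{Conclusion}

The two-hidden-layer representation of the maximum follows from evaluating the
integral~\eqref{eq:integral} in two ways. With the reduction of \citet{WangSun},
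this also reproves Theorem~\ref{thm:cpwl}. The caterpillars of
\citet{Zimmermann} can still be seen in~\eqref{eq:recursion}: each application
joins a knot $z_j$ to the current endpoint $b$, and the splitting
$\int_{z_j}^b=\int_0^b-\int_0^{z_j}$ either keeps $b$, making $z_j$ a leaf, or
moves on to $z_j$, extending the spine. The proof never has to list them or
cancel them against one another. Our second layer still has size
$2^{\Theta(N\log N)}$, and we do not know whether width $2^{O(N)}$ is possible.

\end{document}
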